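\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bz}{\mathbf{z}}

\begin{document}

\title{Sharp Contraction Rates and a Cross-Talk Barrier for Bayesian Level-Set Recovery of Absorbing Inclusions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this article, we determine how fast the level-set posterior of Abhishek, Strauss and Khan for diffusion and absorption can contract at a smooth, purely absorbing phantom as the noise level $\sigma$ tends to zero. The domain is planar and simply connected with analytic boundary, the optodes are fixed and finite in number, each coefficient has two known levels, and the priors are Mat\'ern with smoothness above one. Let $\nu$ be the smoothness of the absorption prior and $\eps\in[0,1]$ the width over which the Heaviside function is mollified. We show that the posterior $L^1$ error in the absorption is at least of order
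$\sigma^{(2\nu+1)/(4\nu+3)}+(\eps\sigma)^{1/3}$.
If the anomalous diffusion level lies above the background level, we construct optode systems covering the boundary, and small inclusions, for which this order is attained. If it lies below, the error is at least of order $(\log(1/\sigma))^{-\nu-1/2}$ at every smooth, purely absorbing phantom. In that case, at the constructed inclusions, the posterior also becomes certain of a diffusive anomaly which does not exist.
\end{abstract}

\noindent\textbf{AMS classification:} 62G20, 35R30, 62F15

\section{Introduction}
In this article, we study the small-noise behaviour of a Bayesian level-set method for Diffuse Optical Tomography (DOT). The method was proposed by Abhishek, Strauss and Khan \cite{ASK}, who proved that the posterior exists and depends on the data in a locally Lipschitz way. Such a result does not say whether the posterior approaches the true coefficients, or how fast. We first describe the problem and then explain how far the theory can be taken in this direction.

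\subsection{The two-coefficient problem}
The diffusion $a$ and the absorption $b$ in
\begin{equation}\label{pde}
-\nabla\cdot(a\nabla u)+bu=0\quad\text{in }\Omega\subset\R^2
\end{equation}
are to be found from measurements on finitely many boundary arcs, called optodes. Each coefficient has a known background level ($a_0$ and $b_0$) and a known anomalous level ($a_1$ and $b_1>b_0$). The prior places the anomalies where two independent Gaussian fields $f_1,f_2$ are positive. In the computations of \cite[Section 6]{ASK}, the fields are of Mat\'ern type, the Heaviside function is mollified, and a quadratic penalty controls the amplitudes. Our results cover these choices. We take the true phantom to be a smooth absorbing inclusion with no diffusive anomaly, while the method treats both coefficients as unknown.

\subsection{Contraction of the posterior}
Let $\Omega$ be simply connected with analytic boundary and let both fields have smoothness above one. Denote the smoothness of $f_2$ by $\nu$, the mollification width by $\eps\in[0,1]$, and the noise level by $\sigma$. We prove three results, with the optodes held fixed.
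\begin{enumerate}
\item At every such phantom, the $L^1$ error of a posterior draw of $b$, and that of the posterior mean, is at least a constant times
\begin{equation}\label{rate}
\sigma^{\frac{2\nu+1}{4\nu+3}}+(\eps\sigma)^{1/3}
\end{equation}
(Theorem \ref{main}).
\item If $a_1\ge a_0$, \emph{this bound is attained}. Near any point of $\Omega$ there are small inclusions, approximating any prescribed shape without holes, at which a suitable finite system of optodes covering $\partial\Omega$ gives an error of exactly this order (Theorems \ref{main} and \ref{example}). Unregularized least squares has error $O(\sigma^{1/2})$ there, so the posterior loses a power of $\sigma$ for every $\nu$.
\item If $a_1<a_0$, \emph{no algebraic rate holds} at any such phantom, for any finite system of optodes. Moreover, in the examples of item 2, the posterior probability of the true statement ``there is no diffusive anomaly'' tends to zero (Theorem \ref{cross}).
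\end{enumerate}
For $\nu=5$, as in \cite{ASK}, the exponent in \eqref{rate} is $11/23$ with the sharp Heaviside function and $1/3$ with any fixed mollification.

The exponent comes from a balance. At a cost $e^{-Cm}$ in prior probability, $f_2$ can have slope $\sqrt m$ across the true interface and size $m^{-\nu}$ along it. The error then occupies a layer of width $\delta=(m^{-\nu}+\eps)/\sqrt m$. Once finitely many moments are adjusted, this layer changes the data only by $\delta^2$. The prior and the likelihood balance when $m=\delta^4/\sigma^2$.

\subsection{Related Research}
Smooth diffusion and absorption coefficients are not jointly determined by boundary data \cite{AL}. Harrach \cite{Har} proved uniqueness from infinitely many measurements when $a$ is piecewise constant and $b$ is piecewise analytic. Well-posedness of Bayesian level-set inversion goes back to \cite{ILS,DS}.

The closest work on contraction is that of Afkham, Knudsen, Rasmussen and Tarvainen \cite{AKRT}. They give upper bounds for smoothed level-set priors which are rescaled with the noise level, under a stability assumption that they verify for interior photoacoustic data. For the Calder\'on problem, Abraham and Nickl \cite{AN} obtain logarithmic rates for smooth conductivities, Bohr \cite{Bohr} treats a known finite partition, and \cite{AAG} gives rates for a two-stage pushforward posterior. Boundaries in directly observed images are studied in \cite{LG}. We know of no published matching upper and lower rates for a level-set posterior with boundary data.

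Two of our tools are borrowed. Lower bounds for posteriors by comparison of prior masses are due to Castillo \cite{Cas}. Our examples are modelled on Markov's moment problem, where a sublevel set of a polynomial is determined, with H\"older stability, by finitely many linear moments; see Putinar \cite{Put}. Here the polynomial is replaced by a quadratic form in solutions of \eqref{pde}. These solutions depend on the inclusion itself, and the form has to control a second unknown coefficient as well.

\subsection{Organization}
Section \ref{s2} fixes the model and Section \ref{s3} collects deterministic estimates. In Section \ref{s4} we bound two prior probabilities, from which the main theorem follows in Section \ref{s5}. Section \ref{s6} contains the examples and the cross-talk result. We conclude in Section \ref{s7}.

\section{Mathematical formulation of the problem}\label{s2}
Let $\Omega\subset\R^2$ be a bounded, simply connected domain with real-analytic boundary. The optodes $O_1,\dots,O_L$ are disjoint nonempty open arcs of $\partial\Omega$. We say that they \emph{cover} $\partial\Omega$ if their closures do. Fix $a_0,a_1>0$ and $0<b_0<b_1$. Let $\Theta$ be the set of measurable pairs $\theta=(a,b)$ with $a$ between $a_0$ and $a_1$ and $b_0\le b\le b_1$. The case $a_1=a_0$ is that of known diffusion.

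For $U\in\R^L$, the model of \cite{ASK} consists of \eqref{pde} with $u+2a\partial_nu=U_l$ on $O_l$ and $a\partial_nu=0$ off the optodes. Its solution is the minimizer in
\begin{equation}\label{energy}
U\cdot\Lambda_\theta U=\min_{u\in H^1(\Omega)}\Big\{\int_\Omega\big(a|\nabla u|^2+bu^2\big)\,dx+\frac12\sum_{l=1}^L\int_{O_l}(u-U_l)^2\,dS\Big\}.
\end{equation}
This defines a symmetric matrix $\Lambda_\theta$, and the vector of fluxes is $F=-\Lambda_\theta U$ \cite[Section 3]{ASK}. We apply flux patterns $F^{(1)},\dots,F^{(J)}$ which span $\R^L$ and observe
\[
y=G(\theta^\dagger)+\sigma\eta,\qquad G(\theta)=\big(-\Lambda_\theta^{-1}F^{(j)}\big)_{j=1}^J,\qquad \eta\sim N(0,\mathrm{Id}).
\]
By \eqref{energy}, the matrices $\Lambda_\theta$ are uniformly bounded and uniformly positive definite. Hence
\begin{equation}\label{equiv}
|G(\theta)-G(\theta')|\asymp|\Lambda_\theta-\Lambda_{\theta'}|,\qquad\theta,\theta'\in\Theta.
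\end{equation}

\begin{definition}
An \emph{absorbing phantom} is a pair $\theta^\dagger=(a_0,b^\dagger)$ with $b^\dagger=b_0+(b_1-b_0)\I(D)$, where $D$ is a nonempty open set with $\bar D\subset\Omega$ and $C^\infty$ boundary $\Gamma$. We write $\Lambda^\dagger=\Lambda_{\theta^\dagger}$. The phantom is \emph{rigid} if, for some $C$,
\begin{equation}\label{rigid}
\|a-a_0\|_{L^1}+\|b-b^\dagger\|_{L^1}^2\le C|\Lambda_\theta-\Lambda^\dagger|\qquad\text{for all }\theta\in\Theta.
\end{equation}
It is \emph{rigid for known diffusion} if \eqref{rigid} holds for all $\theta\in\Theta$ with $a\equiv a_0$.
\end{definition}

The truth $\theta^\dagger$ is always an absorbing phantom. Near $\Gamma$ we use normal coordinates $(s,t)\in\Gamma\times[-t_0,t_0]$, with $t>0$ in $D$. We fix $\rho\in C^\infty(\bar\Omega)$ which equals $t$ in this collar, satisfies $|\rho|\ge t_0$ elsewhere, and is positive exactly on $D$.

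\begin{remark}
The constants $c,C$, and those in $\lesssim$ and $\asymp$, may depend on the model, the prior and the phantom. They never depend on $\sigma$, or on the parameters $\eps$ and $m$ introduced below.
\end{remark}

\section{Preliminary Results}\label{s3}
Let $u_k^\theta$ be the solution for the $k$-th unit vector $U=e_k$, and put $u_k=u_k^{\theta^\dagger}$. Truncation in \eqref{energy} gives $0\le u_k^\theta\le1$. The weak formulation gives the usual identity
\begin{equation}\label{ident}
(\Lambda_\theta-\Lambda_{\theta'})_{kl}=\int_\Omega(a-a')\nabla u_k^\theta\cdot\nabla u_l^{\theta'}+(b-b')u_k^\theta u_l^{\theta'}.
\end{equation}
We write $p=a-a_0$ and $q=b-b^\dagger$ throughout. The difference $z_k=u_k^\theta-u_k$ satisfies, for all $v\in H^1(\Omega)$,
\begin{equation}\label{zeq}
\int_\Omega(a\nabla z_k\cdot\nabla v+bz_kv)+\frac12\sum_l\int_{O_l}z_kv=-\int_\Omega(p\nabla u_k\cdot\nabla v+qu_kv).
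\end{equation}

\begin{lemma}\label{reg}
Let $D$ be open with $\bar D\subset\Omega$ and boundary of class $C^{k,1/2}$, $k\ge1$. A solution of $a_0\Delta u=(b_0+(b_1-b_0)\I(D))u$ in $\Omega$ lies in $C^{1,1/2}_{\rm loc}(\Omega)\cap C^{k+1,1/2}(\bar D)$.
\end{lemma}
\begin{proof}
The first assertion is interior $W^{2,4}$ regularity. Take a smooth domain $\Omega'$ with $D\Subset\Omega'\Subset\Omega$. In $\Omega'$, the function $u$ is a harmonic function plus the Newtonian potentials of constant multiples of $u$ over $D$ and over $\Omega'\setminus\bar D$. By Miranda's theorem \cite[Chapter 7]{DLM}, the Newtonian potential of a $C^{j-1,1/2}$ density on a bounded $C^{j,1/2}$ open set is $C^{j+1,1/2}$ up to the boundary from both sides. We apply this for $j=1,\dots,k$ in turn.
\end{proof}

\begin{lemma}\label{layer}
Let $B\subset\R^2$ be bounded and open. Suppose that $\phi\in C^1(\bar B)$ has no zeros on $\partial B$ and that $\nabla\phi\ne0$ on $\{\phi=0\}$. Then, for $|q|\le b_1$ and $z\in H^1(B)$,
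\[
\Big(\int_B|qz|\Big)^2\le C\|z\|_{H^1(B)}^2\int_B|q\phi|.
\]
Also $|\{|\phi|\le r\}|\le Cr$ for all $r>0$. One constant $C$ serves for a whole $C^1$ neighbourhood of $\phi$.
\end{lemma}
\begin{proof}
Cover the zero set by finitely many open rectangles in $B$, on each of which $|\partial_i\phi|\ge c$ for some $i$. Off the rectangles $|\phi|\ge c$, and both claims are immediate there. In a rectangle, let $\ell$ be a full segment in the direction $i$. The set $\ell\cap\{|\phi|\le r\}$ has length at most $Cr$, which proves the second claim. It also gives $\int_\ell|q|\le Cr+r^{-1}\int_\ell|q\phi|$ for every $r$, and hence $(\int_\ell|q|)^2\le C\int_\ell|q\phi|$. Since $\sup_\ell|z|\le C\|z\|_{H^1(\ell)}$, the first claim follows by integrating over the segments and using the Cauchy--Schwarz inequality. The same rectangles work for nearby $\phi$.
\end{proof}

\begin{lemma}\label{expand}
If $\theta=(a_0,b)\in\Theta$, then
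\[
\Big|(\Lambda_\theta-\Lambda^\dagger)_{kl}-\int_\Omega qu_ku_l\Big|\le C\int_\Omega|q\rho|.
\]
\end{lemma}
\begin{proof}
Taking $v=z_k$ in \eqref{zeq} and using Lemma \ref{layer} with $\phi=\rho$, we get $\|z_k\|_{H^1}^2\le C\int|q\rho|$. By \eqref{ident}, the left side of the claim is $|\int qz_ku_l|$. A second application of Lemma \ref{layer} finishes the proof.
\end{proof}

\section{Estimates for the level-set prior}\label{s4}
Let $H:\R\to[0,1]$ be continuous and nondecreasing, with $H(-1)=0$, $H(1)=1$ and $0<H(0)<1$. For $\eps\in[0,1]$ put
\begin{equation}\label{cake}
H_\eps(t)=\int_{-1}^1\I(t>\eps\lambda)\,dH(\lambda).
\end{equation}
Thus $H_0$ is the Heaviside function, and $H_\eps(t)=H(t/\eps)$ for $\eps>0$. A pair $f=(f_1,f_2)$ of continuous functions defines $\theta_f=(a_f,b_f)\in\Theta$ by
\[
a_f=a_0+(a_1-a_0)H_\eps(f_1),\qquad b_f=b_0+(b_1-b_0)H_\eps(f_2).
\]
We abbreviate $\Lambda_{\theta_f}$ to $\Lambda_f$.

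Under the prior $\mu^0=\mu_1^0\times\mu_2^0$, the $f_i$ are centred Mat\'ern fields with smoothness parameters $\nu_i>1$. We write $\nu=\nu_2$. Only two properties of these Gaussian measures are used \cite[Chapter 11]{GV}: the Cameron--Martin space of $\mu_i^0$ is $H^{\nu_i+1}(\Omega)$ with an equivalent norm, and $\mu_i^0$ lives on a separable subspace of $C^{1,\gamma}(\bar\Omega)$ for some $\gamma>0$. In particular, Fernique's theorem gives
\begin{equation}\label{tail}
\mu_2^0(\|f_2\|_{C^{1,\gamma}}>r)\le Ce^{-cr^2}.
\end{equation}

\begin{remark}\label{penalty}
Reweighting $\mu_i^0$ by $\exp(-\alpha_i\|f_i\|_{L^2}^2)$, with fixed $\alpha_i\ge0$, gives another centred Gaussian measure with these two properties. All our results therefore hold with such a penalty.
\end{remark}

\begin{lemma}\label{shift}
Let $Y$ have a centred Gaussian law $\mu$ with Cameron--Martin space $\mathcal H$. Let $g\in\mathcal H$ be random and independent of $Y$, with $\|g\|_{\mathcal H}^2\le K$. Then $\mu(\mathcal E)\ge e^{-K}\,\Pb(Y+g\in\mathcal E)^2$ for every Borel set $\mathcal E$.
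\end{lemma}
\begin{proof}
For fixed $g$, the Cameron--Martin density of $Y+g$ has norm $e^{\|g\|_{\mathcal H}^2/2}$ in $L^2(\mu)$. Hence $\Pb(Y+g\in\mathcal E)\le e^{K/2}\mu(\mathcal E)^{1/2}$. Now average over $g$.
\end{proof}

\begin{lemma}\label{ball}
For $j=1,2$ and small $r>0$, we have $-\log\mu_2^0(\|f_2\|_{L^j(\Gamma)}\le r)\asymp r^{-1/\nu}$.
\end{lemma}
\begin{proof}
By the trace theorem, $f_2|_\Gamma$ has Cameron--Martin space $H^{\nu+1/2}(\Gamma)$. Its unit ball has metric entropy of order $r^{-\alpha}$ in $L^j(\Gamma)$, where $\alpha=1/(\nu+1/2)$ \cite[Chapter 3]{ET}. For a centred Gaussian measure and $0<\alpha<2$, this is equivalent to a small-ball exponent of order $r^{-2\alpha/(2-\alpha)}$ \cite{KL,LL}. Here $2\alpha/(2-\alpha)=1/\nu$.
\end{proof}

For $m\ge1$ we set
\[
\delta(m)=\frac{m^{-\nu}+\eps}{\sqrt m}.
\]
We first show that the prior rarely locates the interface to within a small multiple of $\delta(m)$.

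\begin{prop}\label{rare}
For every $K>0$ there are $R,\kappa>0$ such that, for large $m$ and outside a set of prior mass at most $e^{-Km}$,
\begin{equation}\label{rare1}
\|f_2\|_{C^{1,\gamma}}\le R\sqrt m,\qquad(1+\|f_2\|_{C^1})\,\|b_f-b^\dagger\|_{L^1}\ge\kappa\sqrt m\,\delta(m).
\end{equation}
In particular, $\|b_f-b^\dagger\|_{L^1}\ge\kappa\delta(m)/(1+R)$ outside this set.
\end{prop}
\begin{proof}
By \eqref{tail}, for large $R$ the first inequality fails with probability at most $\frac12e^{-Km}$.

Put $A=1+\|f_2\|_{C^1}$ and choose $\lambda_0\in(0,1)$ with $H(-\lambda_0)>0$ and $H(\lambda_0)<1$. For $s\in\Gamma$ let
\[
d(s)=\min\big\{t_0,\ (|f_2(s,0)|+\lambda_0\eps)/A\big\}\ \ge\ c\,(|f_2(s,0)|+\eps)/A.
\]
If $f_2(s,0)\ge0$, then $f_2(s,t)>-\lambda_0\eps$ for $-d(s)<t<0$, where $b^\dagger=b_0$. If $f_2(s,0)<0$, then $f_2(s,t)<\lambda_0\eps$ for $0<t<d(s)$, where $b^\dagger=b_1$. In both cases $|b_f-b^\dagger|\ge c$ on a normal segment of length $d(s)$. Integrating in $s$, we get
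\[
\|f_2\|_{L^1(\Gamma)}+\eps\le C_0A\|b_f-b^\dagger\|_{L^1}.
\]
If the second inequality in \eqref{rare1} fails, the right side is at most $C_0\kappa(m^{-\nu}+\eps)$. For $C_0\kappa\le1$ this forces $\|f_2\|_{L^1(\Gamma)}\le C_0\kappa m^{-\nu}$. By Lemma \ref{ball}, this event has probability at most $\exp(-c\kappa^{-1/\nu}m)$, which is below $\frac12e^{-Km}$ for small $\kappa$.
\end{proof}

On the other hand, the prior fits the data to within $\delta(m)^2$ comparatively often.

\begin{prop}\label{fit}
For large $m$, we have $\mu^0\big(|\Lambda_f-\Lambda^\dagger|\le C\delta(m)^2\big)\ge e^{-Cm}$.
\end{prop}
\begin{proof}
The event $\{\max f_1<-1\}$ has positive probability and gives $a_f\equiv a_0$. By independence, we may assume $a_f\equiv a_0$ and consider $f_2$ alone.

Write $\delta=\delta(m)$ and $A=R\sqrt m$, and let $\|\cdot\|$ be the norm of $L^2(\Gamma)$. For $Y\sim\mu_2^0$ consider the event
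\[
\mathcal E=\big\{\|Y\|\le m^{-\nu},\ \|Y\|_{C^1(\bar\Omega)}\le A\min(t_0,1)/8\big\}.
\]
By Lemma \ref{ball} and \eqref{tail}, we can fix $R\ge1$ so that $\Pb(\mathcal E)\ge e^{-Cm}$.

Let $W$ be the span of the functions $u_ku_l|_\Gamma$, which are smooth by Lemma \ref{reg}. Let $\Pi$ be the orthogonal projection of $L^2(\Gamma)$ onto $W$. Put $C_1=\frac87(1+|\Gamma|^{1/2})$ and $\mathcal B=\{\xi\in W:\|\xi\|\le2C_1\delta\}$. Choose $\chi\in C_c^\infty(-t_0,t_0)$ with $0\le\chi\le1$ and $\chi=1$ on $[-t_0/2,t_0/2]$. For $Y\in\mathcal E$ and $\xi\in\mathcal B$ we take
\[
f_2=Y+g_\xi,\qquad g_\xi=A\big(\rho+\chi(t)\xi(s)\big).
\]
Since $W$ is finite-dimensional, $\|g_\xi\|_{\mathcal H}^2\le Cm$, and $\|\xi\|_\infty+\eps/A\le t_0/8$ for large $m$.

Let $|\lambda|\le1$. Where $|\rho|\ge t_0/2$, the function $f_2-\eps\lambda$ has the sign of $\rho$. For $|t|\le t_0/2$ it is strictly increasing in $t$. Its unique zero $t=h_\lambda(s)$ satisfies
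\[
h_\lambda(s)+\xi(s)=\big(\eps\lambda-Y(s,h_\lambda(s))\big)/A.
\]
As $|\partial_tY|\le A/8$, the map $\xi\mapsto h_\lambda+\xi$ is pointwise $\frac17$-Lipschitz, and
\begin{equation}\label{hbound}
\|h_\lambda+\xi\|\le C_1\delta+\tfrac17\|\xi\|\le\tfrac97C_1\delta.
\end{equation}
Let $h=\int h_\lambda\,dH(\lambda)$. Then $\xi\mapsto\Pi(h+\xi)=\xi+\Pi h$ is a contraction of $\mathcal B$. Its fixed point $\xi^*$ satisfies $\|\xi^*\|\le\frac97C_1\delta$, and $\Pi h=0$ there. For large $m$ the ball $\{\xi\in W:\|\xi-\xi^*\|\le\delta^2\}$ lies in $\mathcal B$, and on it $\|\Pi h\|\le2\delta^2$.

Take $\xi$ in this ball. By \eqref{cake}, $q$ vanishes off the collar, and in the collar
\[
q(s,t)=(b_1-b_0)\int\big(\I(t>h_\lambda(s))-\I(t>0)\big)\,dH(\lambda).
\]
By \eqref{hbound}, $\|h_\lambda\|\le C\delta$, so $\int|q\rho|\le C\delta^2$. The product of $u_ku_l$ with the Jacobian of the coordinates is Lipschitz in $t$. Hence
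\[
\int_\Omega qu_ku_l=-(b_1-b_0)\int_\Gamma(\Pi h)\,u_ku_l\,ds+O(\delta^2)=O(\delta^2).
\]
Lemma \ref{expand} now gives $|\Lambda_f-\Lambda^\dagger|\le C\delta^2$.

Finally, draw $\xi$ uniformly from $\mathcal B$, independently of $Y$. The last inequality holds with probability at least $\Pb(\mathcal E)(\delta/2C_1)^{\dim W}$. This is at least $e^{-Cm}$, because $\delta\ge m^{-\nu-1/2}$. Lemma \ref{shift} completes the proof.
\end{proof}

\section{Likelihood and posterior contraction}\label{s5}
As in \cite[Theorem 5.2]{ASK}, the posterior is
\[
\frac{d\mu^y}{d\mu^0}(f)=\frac1{Z(y)}\exp\Big(-\frac{|y-G(\theta_f)|^2}{2\sigma^2}\Big).
\]
Its mean $\bar b=\int b_f\,d\mu^y$ is the estimator called Method 2 in \cite{ASK}. At each point, the sign of $b_f-b^\dagger$ does not depend on $f$. Therefore
\begin{equation}\label{mean}
\|\bar b-b^\dagger\|_{L^1}=\int\|b_f-b^\dagger\|_{L^1}\,d\mu^y(f).
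\end{equation}
Let $y$ be generated by $\theta^\dagger$ and let $f$ be drawn from $\mu^y$. We say that a statement holds \emph{with high probability} if its probability tends to one as $\sigma\to0$, uniformly in $\eps\in[0,1]$. In particular, $\eps$ may depend on $\sigma$.

The next lemma is a simple form of the comparison principle in \cite{Cas}.

\begin{lemma}\label{compare}
Let $m\ge1$, and suppose that $\mu^0(|\Lambda_f-\Lambda^\dagger|\le C\sigma\sqrt m)\ge e^{-Cm}$. There is a constant $K$ such that, whenever $|\eta|\le\sqrt m$:
\begin{enumerate}
\item $Z(y)\ge e^{-(K-1)m}$, so that sets of prior mass at most $e^{-Km}$ have posterior mass at most $e^{-m}$;
\item $\mu^y(|\Lambda_f-\Lambda^\dagger|>K\sigma\sqrt m)\le e^{-m}$.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{equiv}, on the set in the hypothesis we have $|y-G(\theta_f)|\lesssim\sigma\sqrt m$. Thus $Z(y)\ge e^{-K_0m}$ for some $K_0$. On the set in the second claim, $|y-G(\theta_f)|\ge(cK-1)\sigma\sqrt m$. Both claims follow for large $K$.
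\end{proof}

For $\sigma\le1$, let $m_\sigma\ge1$ be the unique solution of $\delta(m)^2=\sigma\sqrt m$, and let $\delta_\sigma=\delta(m_\sigma)$. The equation reads $\sigma=(m^{-\nu}+\eps)^2m^{-3/2}$, so
\begin{equation}\label{orders}
\sqrt{m_\sigma}\asymp\sigma^{-\frac1{4\nu+3}}+(\eps^2/\sigma)^{1/3},\qquad
\delta_\sigma\asymp\sigma^{\frac{2\nu+1}{4\nu+3}}+(\eps\sigma)^{1/3}.
\end{equation}

\begin{theorem}[Main Theorem]\label{main}
Consider the model of Section \ref{s2}, with any optodes and any $a_1>0$, and the prior of Section \ref{s4}. Let $\theta^\dagger$ be an absorbing phantom.
\begin{enumerate}
\item With high probability, $\|b_f-b^\dagger\|_{L^1}\ge c\delta_\sigma$ and $\|\bar b-b^\dagger\|_{L^1}\ge c\delta_\sigma$.
\item If $\theta^\dagger$ is rigid, then with high probability
\begin{gather*}
\|b_f-b^\dagger\|_{L^1}\asymp\|\bar b-b^\dagger\|_{L^1}\asymp\delta_\sigma,\qquad\|a_f-a_0\|_{L^1}\lesssim\delta_\sigma^2,\\
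\|f_2\|_{L^2(\Omega)}\asymp\sigma^{-1}|y-G(\theta_f)|\asymp\sqrt{m_\sigma}.
\end{gather*}
\end{enumerate}
\end{theorem}
\begin{proof}
Take $m=m_\sigma$, which tends to infinity uniformly in $\eps$. We may assume $|\eta|\le m^{1/4}$, since this holds with high probability. By Proposition \ref{fit}, Lemma \ref{compare} applies. We use its constant $K$ in Proposition \ref{rare}. Outside a set of posterior mass at most $2e^{-m}$, we then have \eqref{rare1} and
\begin{equation}\label{misfit}
|\Lambda_f-\Lambda^\dagger|\le K\sigma\sqrt m=K\delta_\sigma^2.
\end{equation}
The first assertion follows from \eqref{rare1} and \eqref{mean}.

Now let $\theta^\dagger$ be rigid. The upper bounds for $a_f$ and $b_f$ follow from \eqref{rigid} and \eqref{misfit}. The upper bound for $\bar b$ follows from \eqref{mean}, because $e^{-m}=o(\delta_\sigma)$. By \eqref{rigid} and the lower bound for $b_f$, we also have $|\Lambda_f-\Lambda^\dagger|\ge c\delta_\sigma^2$. Together with \eqref{misfit} and \eqref{equiv}, this gives $|y-G(\theta_f)|\asymp\sigma\sqrt m$.

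Inserting $\|b_f-b^\dagger\|_{L^1}\le C\delta_\sigma$ in \eqref{rare1}, we get
\[
c\sqrt m\le\|f_2\|_{C^1}\le\|f_2\|_{C^{1,\gamma}}\le R\sqrt m.
\]
Since $C^{1,\gamma}$ embeds compactly in $C^1$, for each $r>0$ we have $\|f_2\|_{C^1}\le r\|f_2\|_{C^{1,\gamma}}+C_r\|f_2\|_{L^2}$. The choice $r=c/(2R)$ gives $\|f_2\|_{L^2}\asymp\sqrt m$.
\end{proof}

\begin{remark}
At a rigid phantom, any $\hat\theta\in\Theta$ which minimizes $|y-G(\theta)|$ to within $\sigma$ satisfies $\|\hat b-b^\dagger\|_{L^1}^2\le C\sigma(1+|\eta|)$. The loss in \eqref{orders} relative to $\sigma^{1/2}$ is thus caused by the prior. Mollification leaves the order unchanged exactly when $\eps\lesssim\sigma^{2\nu/(4\nu+3)}$. For fixed $\eps>0$, the level-set function diverges like $\sigma^{-1/3}$, and by Remark \ref{penalty} a fixed quadratic penalty does not prevent this.
\end{remark}

\section{Examples}\label{s6}
We now show that rigid phantoms exist when $a_1\ge a_0$, as in the simulations of \cite{ASK}. We then show what happens when this inequality is reversed.

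\subsection{Phantoms which attain the rate}
\begin{theorem}\label{example}
Let $a_1\ge a_0$ and $x_0\in\Omega$. Let $E\subset\R^2$ be a nonempty compact set with connected complement, and let $E'\supset E$ be bounded and open. There is a finite system of optodes covering $\partial\Omega$ such that, for every sufficiently small $\tau>0$, some absorbing phantom with
\[
x_0+\tau E\subset D\subset x_0+\tau E'
\]
is rigid.
\end{theorem}
\begin{proof}
We take $x_0=0$ and identify $\R^2$ with $\mathbb C$.

\emph{Step 1: background solutions.} Let $\mathcal V$ be the space of solutions of $a_0\Delta v=b_0v$ in $\Omega$ whose Robin data $v+2a_0\partial_nv$ form a step function on $\partial\Omega$. Such a solution is smooth up to the boundary away from the jumps. Let $v_0\in\mathcal V\cap C^\infty(\bar\Omega)$ be the positive solution with constant Robin data and $v_0(0)=1$.

For each $k\ge0$ there is $w_k\in\mathcal V+i\mathcal V$ with $w_k(x)=x^k+O(|x|^{k+1})$. Indeed, a multiple of the Bessel solution $I_k(\sqrt{b_0/a_0}\,|x|)e^{ik\arg x}$ has this form. Approximating its Robin data by step functions, we approximate its $k$-jet at $0$. The $k$-jets of $\mathcal V+i\mathcal V$ form a finite-dimensional space, which is closed, so this jet is attained.

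Next, there are $v_1,\dots,v_N\in\mathcal V$, all vanishing at $0$, with
\begin{equation}\label{nondeg}
\sum_{j=1}^Nv_j^2\ge c|x|^2,\qquad\sum_{j=1}^N|\nabla v_j|^2\ge c\qquad\text{in }\Omega.
\end{equation}
Near $0$, the real and imaginary parts of $w_1$ suffice. By compactness, it is enough to find, for each $x\in\bar\Omega\setminus\{0\}$, some $v\in\mathcal V$ with $v(0)=0$ and with $|v|$ and $|\nabla v|$ bounded below near $x$. Choose $\xi\in\R^2$ with $a_0|\xi|^2=b_0$ and $\xi\cdot x\ne0$, and also with $\xi\cdot n(x)\ne0$ if $x\in\partial\Omega$. Approximate the Robin data of the solution $x'\mapsto\sinh(\xi\cdot x')$ uniformly by step functions with no jump at $x$. By the maximum principle, the corresponding $v\in\mathcal V$ converge uniformly to this solution. If $x$ is interior, their gradients at $x$ converge. If $x\in\partial\Omega$, their normal derivatives at $x$ converge, by the Robin condition. A close approximation, corrected by the small term $-v(0)v_0$, is as required.

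\emph{Step 2: the limit shape.} Hilbert's lemniscate theorem \cite[Theorem 5.5.8]{Ran} gives a polynomial $P(\zeta)=\sum_{k=0}^d\alpha_k\zeta^k$ with
\[
\max_E|P|<1<\inf_{\mathbb C\setminus E'}|P|.
\]
Put
\[
\phi_*(\zeta)=\sum_{j=1}^N(\nabla v_j(0)\cdot\zeta)^2+|P(\zeta)|^2-1.
\]
We multiply $v_1,\dots,v_N$ by a small constant, so that $\phi_*<0$ on $E$. Off $E'$ we have $\phi_*>0$. By Sard's theorem, after multiplying $P,v_1,\dots,v_N$ by a common factor close to one, $0$ is also a regular value of $\phi_*$.

We obtain the optodes by cutting $\partial\Omega$ at all jumps of the Robin data of $v_1,\dots,v_N,w_0,\dots,w_d$. For $\tau>0$ define the vector of solutions
\[
\bv=\big(v_1/\tau,\dots,v_N/\tau,\ \operatorname{Re}w,\ \operatorname{Im}w\big),\qquad w=\sum_{k=0}^d\alpha_k\tau^{-k}w_k.
\]
As $\tau\to0$, the functions $\bv(\tau\,\cdot)$ converge locally in $C^1$, and $|\bv(\tau\,\cdot)|^2\to\phi_*+1$.

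\emph{Step 3: the inclusion.} Let $B_R\supset E'$ be a disc of radius $R$ about $0$, and put $B=\tau B_R$. Let $0\le\omega\le1$ be measurable and vanish off $B$. Denote by $\bu$ and $u_0$ the solutions for the pair $(a_0,b_0+(b_1-b_0)\omega)$ with the Robin data of $\bv$ and $v_0$. The optodes cover $\partial\Omega$, so the differences satisfy a homogeneous Robin condition on the whole boundary. The $W^{2,4}$ estimate for this problem gives, uniformly in $\omega$,
\[
\|\bu-\bv\|_{C^1(\bar\Omega)}+\|u_0-v_0\|_{C^1(\bar\Omega)}\le C\big(\|\bv\|_{L^4(B)}+\|v_0\|_{L^4(B)}\big)\le C_R\tau^{1/2}.
\]
Thus $\phi_\omega=|\bu|^2-u_0^2$ satisfies $\phi_\omega(\tau\,\cdot)\to\phi_*$ in $C^1(\bar B_R)$, uniformly in $\omega$. Moreover, $\bu$ is bounded on $B$ independently of $\tau$. By \eqref{nondeg}, we can fix $R$ so large that, for all small $\tau$,
\begin{equation}\label{dom}
\frac{a_0}{2a_1}|\nabla\bu|^2\ge|\nabla u_0|^2+1\ \text{ in }\Omega,\qquad
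\frac{b_0}{2b_1}|\bu|^2\ge u_0^2+1\ \text{ in }\Omega\setminus B.
\end{equation}

Fix a small $\tau$, and consider $T\omega=\I(B\cap\{\phi_\omega<0\})$ on the closed convex set $\{0\le\omega\le1\}\subset L^2(B)$. By the $W^{2,4}$ estimate, $\omega\mapsto\phi_\omega\in C(\bar B)$ is continuous and has relatively compact range. The second claim of Lemma \ref{layer} gives $\|T\omega-T\omega'\|_{L^2}^2\le C\|\phi_\omega-\phi_{\omega'}\|_\infty$. By Schauder's theorem, $T$ has a fixed point $\omega=\I(D)$. From now on $\bu$, $u_0$ and $\phi=\phi_\omega$ refer to this fixed point.

For small $\tau$ we have $\tau E\subset D\subset\tau E'$. The boundary of $D$ is a regular level set of $\phi\in C^{1,1/2}(\bar B)$. If it is of class $C^{k,1/2}$, then $\phi\in C^{k+1,1/2}(\bar D)$ by Lemma \ref{reg}. The implicit function theorem, applied to an extension of $\phi|_{\bar D}$, then shows that it is of class $C^{k+1,1/2}$. Hence $D$ defines an absorbing phantom $\theta^\dagger$.

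\emph{Step 4: rigidity.} Let $U^1,\dots,U^{N+2}$ be the Robin vectors of the components of $\bu$, and let $U^0$ be that of $u_0$. For $\theta\in\Theta$ put
\[
\Psi=\sum_{j=1}^{N+2}U^j\cdot(\Lambda_\theta-\Lambda^\dagger)U^j-U^0\cdot(\Lambda_\theta-\Lambda^\dagger)U^0.
\]
Let $\bu+\bz$ be the vector of solutions for $\theta$ with data $U^1,\dots,U^{N+2}$. We expand their energies \eqref{energy} about the minimizer $\bu$ for $\theta^\dagger$, and we use $u_0$ as a trial function for $U^0\cdot\Lambda_\theta U^0$. This gives
\[
\Psi\ge\int_\Omega a_0|\nabla\bz|^2+b^\dagger|\bz|^2+p\big(|\nabla(\bu+\bz)|^2-|\nabla u_0|^2\big)+q\big(|\bu+\bz|^2-u_0^2\big).
\]
We have $p\ge0$ in $\Omega$, $q\ge0$ off $B$, and $q\phi\ge0$ in $B$. Recall that $\alpha|z|^2+\beta|u+z|^2\ge\frac{\alpha\beta}{\alpha+\beta}|u|^2$ for $\alpha>0$, $\beta\ge0$. Together with \eqref{dom}, this yields
\begin{align*}
\tfrac{a_0}2|\nabla\bz|^2+p\big(|\nabla(\bu+\bz)|^2-|\nabla u_0|^2\big)&\ge p&&\text{in }\Omega,\\
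\tfrac{b_0}2|\bz|^2+q\big(|\bu+\bz|^2-u_0^2\big)&\ge q&&\text{in }\Omega\setminus B.
\end{align*}
In $B$, the terms without derivatives add up to $b|\bz|^2+|q\phi|+2q\,\bu\cdot\bz$. With $Q=\int_B|q\phi|$, we obtain
\begin{equation}\label{psi}
\Psi\ge c\|\bz\|_{H^1}^2+\int_\Omega p+\int_{\Omega\setminus B}q+Q-C\int_B|q||\bz|,
\end{equation}
with constants independent of $\tau$.

We apply Lemma \ref{layer} to $\phi(\tau\,\cdot)$ on $B_R$ and scale back. For $z\in H^1(\Omega)$, this gives
\begin{equation}\label{scaled}
\Big(\int_B|qz|\Big)^2\le CQ\big(\tau^2\|\nabla z\|_{L^2(B)}^2+\|z\|_{L^2(B)}^2\big)\le C\tau Q\|z\|_{H^1(\Omega)}^2.
\end{equation}
The last step uses $\|z\|_{L^2(B)}^2\le|B|^{1/2}\|z\|_{L^4}^2$. For small $\tau$, the last term of \eqref{psi} can therefore be absorbed, and
\[
\Psi\ge\int_\Omega p+\int_{\Omega\setminus B}q+\tfrac12Q.
\]
Taking $z=1$ in \eqref{scaled} gives $(\int_B|q|)^2\le CQ$. Since $q$ is bounded and $\Psi\le C_\tau|\Lambda_\theta-\Lambda^\dagger|$, this proves \eqref{rigid}.
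\end{proof}

\subsection{Cross-talk for the opposite diffusion contrast}
The phantoms just constructed are rigid for known diffusion, a property which does not involve $a_1$. Thus they give the rate $\delta_\sigma$ when the diffusion is known, and also when it is estimated with the level $a_1>a_0$ used in their construction. For $a_1<a_0$ the situation is different. The reason is that small defects can then move the data in every direction.

In this subsection $\bu=(u_1,\dots,u_L)$, and $\mathrm{Sym}$ is the space of real symmetric $L\times L$ matrices.

\begin{lemma}\label{cone}
Let $a_1<a_0$ and let $\theta^\dagger$ be an absorbing phantom. As $x$ ranges over $\Omega\setminus\Gamma$, the matrices
\begin{equation}\label{gens}
\frac{2a_0(a_1-a_0)}{a_0+a_1}\big(\nabla u_k(x)\cdot\nabla u_l(x)\big)_{kl},\qquad
-(b_1-b_0)\operatorname{sign}\rho(x)\,\big(u_k(x)u_l(x)\big)_{kl}
\end{equation}
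generate $\mathrm{Sym}$ as a convex cone.
\end{lemma}
\begin{proof}
Otherwise, some $S\in\mathrm{Sym}\setminus\{0\}$ has a nonnegative inner product with all of them. Then $\phi=\bu\cdot S\bu$ satisfies $\phi\le0$ in $D$ and $\phi\ge0$ off $D$. Moreover,
\[
-a_0\Delta\phi+2b^\dagger\phi=-2a_0\sum_{k,l}S_{kl}\nabla u_k\cdot\nabla u_l\ge0.
\]
Since $\phi=0$ on $\Gamma$, the weak maximum principle gives $\phi=0$ in $D$. So $\phi$ is a nonnegative supersolution in $\Omega$ with an interior zero. By the strong maximum principle, $\phi\equiv0$.

On $O_i$ we have $2a_0\partial_n\bu=e_i-\bu$, and hence
\[
0=a_0\partial_n\phi=(e_i-\bu)\cdot S\bu=(S\bu)_i.
\]
The function $w=(S\bu)_i$ is the solution with Robin vector $Se_i$. Its Cauchy data on $O_i$ are therefore the constants $0$ and $S_{ii}/(2a_0)$. As $\partial\Omega$ is analytic, the Cauchy--Kovalevskaya theorem gives a solution of $a_0\Delta\tilde w=b_0\tilde w$ near $\partial\Omega$ with these constant Cauchy data on all of $\partial\Omega$. By Holmgren's theorem and analytic continuation, $w=\tilde w$ in a connected inner collar of $\partial\Omega$. Thus $w=0$ on $\partial\Omega$, so $w\equiv0$ and $Se_i=0$. This holds for every $i$, which contradicts $S\ne0$.
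\end{proof}

\begin{prop}\label{poly}
Let $a_1<a_0$ and let $\theta^\dagger$ be an absorbing phantom. Then $\mu^0(|\Lambda_f-\Lambda^\dagger|\le r)\ge r^C$ for small $r>0$.
\end{prop}
\begin{proof}
Finitely many of the matrices \eqref{gens}, say $S_1,\dots,S_N$, already generate $\mathrm{Sym}$ as a cone. This property survives small perturbations, so we may take their points $x_1,\dots,x_N$ to be distinct. Writing $-\sum S_i$ as a nonnegative combination of the $S_i$, we see that $0$ is a combination with strictly positive weights. Adding a large multiple of these weights to a linear right inverse, we find affine functions $t_i$ on $\mathrm{Sym}$ with
\[
\sum_it_i(X)S_i=X,\qquad t_i(X)\ge1\quad\text{for }|X|\le1.
\]
For $|X|\le1$ and small $\tau$, let $B_i$ be the disc about $x_i$ with area $\pi r_i^2=\tau t_i(X)$. Define $\theta_X$ by modifying $\theta^\dagger$ in each $B_i$. If $S_i$ is of the first kind in \eqref{gens}, we switch $a$ to $a_1$. If it is of the second kind, we switch $b$ to its other level.

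We claim that, uniformly in $X$,
\begin{equation}\label{small}
\Lambda_{\theta_X}-\Lambda^\dagger=\tau X+O(\tau^{5/4}).
\end{equation}
This is the classical small-inclusion expansion \cite{FV}, which we verify for the present model. For a disc of the first kind, put $\ell_i(x)=\nabla u_k(x_i)\cdot(x-x_i)$ and
\[
\zeta_i=\frac{a_0-a_1}{a_0+a_1}\,\ell_i\,\min\Big\{1,\frac{r_i^2}{|x-x_i|^2}\Big\}.
\]
Then $\nabla\cdot(a\nabla(\ell_i+\zeta_i))=0$ near $x_i$. Let $\chi_i$ be fixed cut-offs, equal to one near $x_i$, with small disjoint supports in $\Omega\setminus\Gamma$. The function $z_k-\sum\chi_i\zeta_i$ satisfies \eqref{zeq} with a new right side, which has four parts:
\begin{itemize}
\item the variation of $\nabla u_k$ over the discs, of order $\tau\|v\|_{H^1}$;
\item the derivatives of the cut-offs, of order $\tau\|v\|_{H^1}$;
\item the terms $\int b\chi_i\zeta_iv$, of order $\tau|\log\tau|^{1/2}\|v\|_{L^2}$;
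\item the term $\int qu_kv$, of order $\tau^{3/4}\|v\|_{L^4}$.
\end{itemize}
Its $H^1$ norm is therefore $O(\tau^{3/4})$. Substitution in \eqref{ident} gives \eqref{small}. We now fix $\tau$ so that the error in \eqref{small} is at most $\tau/4$.

Define smooth level-set functions $g_X=(g_{1,X},g_{2,X})$ for $\theta_X$ by
\[
g_{1,X}=-\prod_{\text{first kind}}\big(\pi|x-x_i|^2-\tau t_i(X)\big),\qquad
g_{2,X}=\rho\prod_{\text{second kind}}\big(\pi|x-x_i|^2-\tau t_i(X)\big).
\]
They form a compact family in $C^1(\bar\Omega)$ and satisfy the hypotheses of Lemma \ref{layer}. Let $Y\sim\mu^0$. On the event $\|Y\|_{C^1}\le1$, which has positive probability, consider $f=Y+Ag_X$ for a large constant $A$. For $|\lambda|\le1$, the function $(f_i-\eps\lambda)/A$ is within $2/A$ of $g_{i,X}$ in $C^1$. By \eqref{cake} and the second claim of Lemma \ref{layer}, we have $\|\theta_f-\theta_X\|_{L^1}\le C/A$, and $X\mapsto\theta_f\in L^1$ is Lipschitz, uniformly in $Y$ and $\eps$.

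All these pairs agree outside a fixed compact subset of $\Omega$. By Meyers' theorem \cite{Mey}, the gradients $\nabla u_k^\theta$ are bounded on this subset in some Lebesgue space with exponent above two, uniformly in $\theta\in\Theta$. Hence \eqref{ident} and H\"older's inequality give $|\Lambda_\theta-\Lambda_{\theta'}|\le C\|\theta-\theta'\|_{L^1}^\beta$ for such pairs, with some $\beta>0$.

We can therefore fix $A$ so that $\Xi(X)=\tau^{-1}(\Lambda_f-\Lambda^\dagger)$ is uniformly $\beta$-H\"older and satisfies $|\Xi(X)-X|\le1/2$. Brouwer's theorem, applied to $X\mapsto X-\Xi(X)$, gives a zero $X^*$ of $\Xi$ with $|X^*|\le1/2$. Thus $|\Lambda_f-\Lambda^\dagger|\le r$ whenever $|X-X^*|\le cr^{1/\beta}$. We draw $X$ uniformly from the unit ball and conclude by Lemma \ref{shift}.
\end{proof}

\begin{theorem}\label{cross}
Consider the model of Section \ref{s2}, with any optodes and with $a_1<a_0$, and the prior of Section \ref{s4}. Let $\theta^\dagger$ be an absorbing phantom.
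\begin{enumerate}
\item With high probability, both $\|b_f-b^\dagger\|_{L^1}$ and $\|\bar b-b^\dagger\|_{L^1}$ are at least $c(\log(1/\sigma))^{-\nu-1/2}$.
\item If $\theta^\dagger$ is rigid for known diffusion, then with high probability
\[
\mu^y(a_f\equiv a_0)\le\exp\big(-c\sigma^{-2/(4\nu+3)}\big).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
By Proposition \ref{poly}, Lemma \ref{compare} applies with $m=\log(1/\sigma)$. The first claim follows from Proposition \ref{rare} and \eqref{mean}, since $\delta(m)\ge m^{-\nu-1/2}$. We also have, with high probability, $|\eta|^2\le\log(1/\sigma)$ and $Z(y)\ge\sigma^C$.

For the second claim, we use Proposition \ref{rare} with $K=1$ and $m=m_\sigma$. Outside a set of prior mass at most $e^{-m_\sigma}$, we have $\|b_f-b^\dagger\|_{L^1}\ge c\delta_\sigma$. If in addition $a_f\equiv a_0$, then \eqref{rigid} gives $|\Lambda_f-\Lambda^\dagger|\ge c\sigma\sqrt{m_\sigma}$, so the likelihood is at most $e^{-cm_\sigma}$. Hence
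\[
\mu^y(a_f\equiv a_0)\le\sigma^{-C}\big(e^{-m_\sigma}+e^{-cm_\sigma}\big),
\]
and \eqref{orders} completes the proof.
\end{proof}

\begin{remark}
The event $\{a_f\equiv a_0\}$ has positive prior probability. At a phantom which is rigid for known diffusion, the posterior conditioned on this event contracts to the truth, by Theorem \ref{main} with $a_1=a_0$. The Bayes factor nevertheless rejects the event. With the diffusion fixed, fitting the data requires a very accurate interface, and the prior makes this far less likely than a few small spurious inclusions.
\end{remark}

\section{Conclusion}\label{s7}
In this article, we have found the best contraction rate that the Mat\'ern level-set posterior of \cite{ASK} can achieve with fixed optodes at a smooth, purely absorbing phantom. It is $\sigma^{(2\nu+1)/(4\nu+3)}+(\eps\sigma)^{1/3}$. When $a_1\ge a_0$, this rate is attained at suitable small inclusions, with optodes covering the boundary, even though the diffusion is estimated as well. When $a_1<a_0$, estimating the diffusion excludes every algebraic rate.

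The rigid phantoms are specially constructed, and we do not claim that the rate is attained at typical phantoms. The logarithmic bound in Theorem \ref{cross} is a lower bound only, and the posterior may fail to contract at all in that case. Phantoms with a true diffusive inclusion, and the thresholded mean of the level-set function (Method 1 in \cite{ASK}), are not covered by our results.

\begin{thebibliography}{99}
\bibitem{AAG} A. Abhishek, S. Arya and M. Gupta, An efficient Bayesian framework for uncertainty quantification in nonlinear imaging inverse problems, arXiv:2607.10817.
\bibitem{ASK} A. Abhishek, T. Strauss and T. Khan, Simultaneous estimation of piecewise constant coefficients in elliptic PDEs via Bayesian level-set methods, arXiv:2404.11552.
\bibitem{AN} K. Abraham and R. Nickl, On statistical Calder\'on problems, \emph{Math. Stat. Learn.} 2 (2019), 165--216.
\bibitem{AKRT} B. M. Afkham, K. Knudsen, A. K. Rasmussen and T. Tarvainen, A Bayesian approach for consistent reconstruction of inclusions, \emph{Inverse Problems} 40 (2024); arXiv:2308.13673.
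\bibitem{AL} S. R. Arridge and W. R. B. Lionheart, Nonuniqueness in diffusion-based optical tomography, \emph{Opt. Lett.} 23 (1998), 882--884.
\bibitem{Bohr} J. Bohr, A Bernstein--von-Mises theorem for the Calder\'on problem with piecewise constant conductivities, arXiv:2206.08177.
\bibitem{Cas} I. Castillo, Lower bounds for posterior rates with Gaussian process priors, \emph{Electron. J. Stat.} 2 (2008), 1281--1299.
\bibitem{DLM} M. Dalla Riva, M. Lanza de Cristoforis and P. Musolino, \emph{Singularly Perturbed Boundary Value Problems: A Functional Analytic Approach}, Springer, 2021.
\bibitem{DS} M. M. Dunlop and A. M. Stuart, The Bayesian formulation of EIT: analysis and algorithms, \emph{Inverse Probl. Imaging} 10 (2016), 1007--1036.
\bibitem{ET} D. E. Edmunds and H. Triebel, \emph{Function Spaces, Entropy Numbers, Differential Operators}, Cambridge University Press, 1996.
\bibitem{FV} A. Friedman and M. Vogelius, Identification of small inhomogeneities of extreme conductivity by boundary measurements: a theorem on continuous dependence, \emph{Arch. Rational Mech. Anal.} 105 (1989), 299--326.
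\bibitem{GV} S. Ghosal and A. van der Vaart, \emph{Fundamentals of Nonparametric Bayesian Inference}, Cambridge University Press, 2017.
\bibitem{Har} B. Harrach, On uniqueness in diffuse optical tomography, \emph{Inverse Problems} 25 (2009), 055010.
\bibitem{ILS} M. A. Iglesias, Y. Lu and A. M. Stuart, A Bayesian level set method for geometric inverse problems, \emph{Interfaces Free Bound.} 18 (2016), 181--217.
\bibitem{KL} J. Kuelbs and W. V. Li, Metric entropy and the small ball problem for Gaussian measures, \emph{J. Funct. Anal.} 116 (1993), 133--157.
\bibitem{LG} M. Li and S. Ghosal, Bayesian detection of image boundaries, \emph{Ann. Statist.} 45 (2017), 2190--2217.
\bibitem{LL} W. V. Li and W. Linde, Approximation, metric entropy and small ball estimates for Gaussian measures, \emph{Ann. Probab.} 27 (1999), 1556--1578.
\bibitem{Mey} N. G. Meyers, An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations, \emph{Ann. Scuola Norm. Sup. Pisa} (3) 17 (1963), 189--206.
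\bibitem{Put} M. Putinar, Superresolution of principal semi-algebraic sets, arXiv:2008.05595.
\bibitem{Ran} T. Ransford, \emph{Potential Theory in the Complex Plane}, Cambridge University Press, 1995.
\end{thebibliography}

\end{document}
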